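\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=25.4mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\sell}{\sigma_{\mathrm{ell}}}
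\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title{Efficient estimation of Chatterjee's rank correlation and the correlation matrix\\ under elliptical dependence with unknown generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuchs \cite{Fuchs} recently found that Chatterjee's rank correlation $\xi$ can be estimated with a variance below the nonparametric efficiency bound if the copula is known to be Student-$t$. We ask what is possible if the copula is only known to be elliptical. Both the generator and the margins are then infinite-dimensional nuisance parameters, and to our knowledge no efficient estimator has been available even for the correlation matrix. For smooth generators with regular tails, in every fixed dimension and at every correlation matrix other than the identity, we determine the tangent space of this model and construct rank-based estimators that attain the semiparametric efficiency bound. The construction covers the correlation matrix and $\xi$ with any number of predictors. It rests on a rigidity inequality which shows that a change of the generator cannot be cancelled by a change of the margins, however far out in the tails. As consequences, the standard estimator based on Kendall's tau is inefficient for every such generator, the Gaussian copula bound for correlations is attained without knowing that the copula is Gaussian, and at every bivariate Student-$t$ copula with nonzero correlation, ellipticity alone suffices to beat the bound of Dette and Han \cite{DH} for $\xi$.
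\end{abstract}

\section{Introduction}\label{sec:intro}

Elliptical copulas \cite{FFK} contain the Gaussian and Student-$t$ families and are standard models in risk management \cite{DM}, hydrology \cite{GFBJ} and high-dimensional statistics \cite{HL,WZ}. Such a copula has two parameters. A correlation matrix $\Sigma$ describes the linear dependence in a latent elliptical vector, and a function $g$, the generator, describes the random radius shared by its coordinates. With $g$ and the margins left unspecified, the model is called meta-elliptical or transelliptical.

Inference in this model rests on the identity
\begin{equation}\label{eq:kendall}
\Sigma_{jl}=\sin(\pi\tau_{jl}/2),
\end{equation}
which links $\Sigma$ to Kendall's tau whatever the generator \cite{FFK,LMS}. Most other dependence measures do depend on $g$. One of them is the coefficient of Dette, Siburg and Stoimenov \cite{DSS}, Chatterjee \cite{Cha} and Azadkia and Chatterjee \cite{AC}. For a continuous response $Y=X_d$ and predictors $\mathbf X=(X_1,\dots,X_{d-1})$, it equals
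\begin{equation}\label{eq:xi}
\xi=6\iint G(y\mid x)^2\dd P^{\mathbf X}(x)\dd P^Y(y)-2,\qquad G(y\mid x)=\PP(Y\le y\mid \mathbf X=x).
\end{equation}

Dette and Han \cite{DH} construct estimators of $\xi$ that are efficient when the dependence is unrestricted. Fuchs \cite{Fuchs} computes $\xi$ for the bivariate Student-$t$ copula and proposes a plug-in estimator that starts from \eqref{eq:kendall}. Its asymptotic variance is below the unrestricted bound in 13 of the 16 configurations he examines. The price is that the generator must be specified correctly up to one parameter. This raises two questions. Does a gain remain if only ellipticity is assumed? And what is the best possible estimator in that case?

The second question has been open even for $\Sigma$; see Table~\ref{tab:known}. Efficient estimators are known for Gaussian copulas \cite{KW,SAW} and for parametric copula families \cite{CFT}. An unknown generator can be handled when the elliptical vector itself is observed \cite{Bic,HOP}. With both $g$ and the margins unknown, Derumigny and Fermanian \cite{DF} prove identifiability under regularity conditions and propose estimators of $g$. We know of no efficiency theory for that model.

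\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Copula model} & \textbf{Target} & \textbf{Method} & \textbf{Efficient in the model} & \textbf{Reference}\\
\midrule
Gaussian & $\Sigma$ & normal scores, one-step update & yes & \cite{KW,SAW}\\
parametric & parameter & sieve likelihood & yes & \cite{CFT}\\
Student-$t$ & $\xi$ & two-step plug-in & not in general & \cite{Fuchs}\\
unrestricted & $\xi$ & cross-fitting & yes & \cite{DH}\\
elliptical & $\Sigma$ & Kendall's tau & no & Theorem~\ref{thm:kendall}\\
elliptical & $\Sigma$, $\xi$ & corrected rank statistic & yes & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{\small Estimation with unknown margins. The last two rows refer to unknown generators satisfying Assumption~\ref{ass:G} and to $\Sigma\ne I_d$.}
\label{tab:known}
\end{table}

Our main result, Theorem~\ref{thm:main}, gives rank-based estimators of $\Sigma$, of $\xi$ and of other smooth functionals that attain the efficiency bound of the elliptical copula model. It holds for all $\Sigma\ne I_d$ and a nonparametric class of smooth generators that includes the Gaussian and every Student-$t$ generator. The estimators use no knowledge of the tails, and no moments are required.

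The main obstacle lies in the tails. The generator can be estimated well only in the bulk of the distribution, so we can use only those constraints of the model that involve compact subsets of the open unit cube. These might fail to capture all the information, since a huge perturbation of the generator and a huge perturbation of the margins might nearly cancel. Theorem~\ref{thm:rigid} excludes such cancellation uniformly over all large scales. Theorem~\ref{thm:tangent} deduces that the tangent space is a closed sum of three explicit spaces and that compactly supported constraints determine it.

Finally, we compare the bound with existing estimators. Inverting Kendall's tau is inefficient for every generator in the class. At a Gaussian copula, our estimator of $\Sigma_{jl}$ has the variance $(1-\Sigma_{jl}^2)^2$ of the normal scores correlation. At every Student-$t$ copula under which the response is correlated with some predictor, our estimator of $\xi$ has a variance strictly below the unrestricted bound.

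Section~\ref{sec:tangent} describes the tangent space, Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:comp} contains the comparisons. The corresponding proofs are in Sections~\ref{sec:p2}, \ref{sec:p3} and \ref{sec:p4}.

\section{The tangent space of the elliptical copula model}\label{sec:tangent}

Let $d\ge2$, let $\Sigma$ be a positive definite correlation matrix, and put $\Omega=\Sigma^{-1}$ and $r=r(z)=(z^\tp\Omega z)^{1/2}$. Note that $|z_j|\le r$. Let $Z$ have law $P$ with density $p(z)=g(r(z))$, and write $R=r(Z)$ and
$$\psi(r)=-r\,g'(r)/g(r).$$

\begin{assumption}[Smooth generator with regular tail]\label{ass:G}
We have $g(r)=\exp L(r^2)$ with $L\in C^\infty[0,\infty)$. As $r\to\infty$, the function $\psi$ tends to a limit $\kappa\in(d,\infty]$, is regularly varying with some index $\beta\ge0$, and satisfies $r^k\psi^{(k)}(r)=O(\psi(r))$ for every $k$.
\end{assumption}

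\begin{example}
The Student-$t$ generator with $\nu>0$ degrees of freedom has $\psi(r)=(\nu+d)r^2/(\nu+r^2)$, so $\kappa=\nu+d$. The Gaussian generator has $\psi(r)=r^2$. Finite Gaussian scale mixtures and the logistic generator are also covered. On a bounded interval, $L$ may be any smooth function.
\end{example}

The coordinates of $Z$ have a common distribution function $F$, density $f$ and quantile function $q$. Rescaling $Z$ changes neither its copula nor Assumption~\ref{ass:G}, so we normalize $f(0)=1$. Let $C$ and $c$ be the distribution function and density of $U=(F(Z_1),\dots,F(Z_d))$. We identify functions of $z$ and of $u$ through $u_j=F(z_j)$, and apply univariate functions to vectors coordinatewise. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L^2_0$ denotes centered functions.

The \emph{elliptical copula model} $\mathcal P$ consists of all distributions with continuous margins $F_1,\dots,F_d$ and such a copula. An observation can thus be written as $X_j=F_j^{-1}(F(Z_j))$. Assumption~\ref{ass:G} is in force throughout.

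\subsection{Scores and the efficiency bound}

For a vector field $v$ on $\R^d$, define
\begin{equation}\label{eq:S}
Sv=\frac{\diver(pv)}{p}=\diver v-\frac{\psi(r)}{r^2}\,z^\tp\Omega v .
\end{equation}
Let $\mathcal B$ be the space of symmetric matrices with zero diagonal. Keeping the maps $F_j^{-1}\circ F$ fixed, we perturb each component of the model.
\begin{itemize}
\item \emph{Correlation.} Replacing $\Sigma$ by $\Sigma-2tB$, $B\in\mathcal B$, gives the score $S(B\Omega z)$.
\item \emph{Generator.} Replacing $g$ by a multiple of $ge^{tb}$, with $b(r)$ a smooth compactly supported function of $r^2\in[0,\infty)$, gives the score $b(r)-\E b(R)$.
\item \emph{Margins.} Replacing $Z_j$ by $Z_j-ta(Z_j)$, $a\in C_c^\infty(\R)$, gives the score $S(a(z_j)e_j)$.
\end{itemize}
These paths and their combinations stay in $\mathcal P$ and are differentiable in quadratic mean. Their scores form a linear space $\cT_0$, whose closure $\cT\subseteq L^2_0(P)$ is the tangent space. As usual, regularity and efficiency refer to these submodels.

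Let $\theta$ be a real functional with gradient $\varphi\in L_0^2(P)$, meaning that its derivative along a path with score $h$ is $\langle\varphi,h\rangle$. Let $\varphi^*$ be the projection of $\varphi$ onto $\cT$, and put
$$\sell^2(\theta)=\|\varphi^*\|^2 .$$
The limit law of every regular estimator is a convolution of $N(0,\sell^2(\theta))$ with another law. An estimator that is asymptotically linear with influence function $\varphi^*$ is regular and attains this bound \cite[Theorem~25.20, Lemma~25.23]{vdV}.

For $\alpha\in L^2_0(0,1)$ and $A(u)=\int_0^u\alpha$, the marginal scores extend to
\begin{equation}\label{eq:Sj}
S_j\alpha=\alpha(u_j)+A(u_j)\,\partial_j\log c(u)=S\bigl(a(z_j)e_j\bigr),\qquad a=A(F)/f .
\end{equation}

\begin{lemma}\label{lem:Sj}
Each $S_j$ is a bounded operator from $L_0^2(0,1)$ into $\cT$.
\end{lemma}

Hence $\Pi^*h=h-\sum_jS_j(\E[h\mid U_j])$ defines a bounded operator $L_0^2(P)\to L^2(P)$, which removes from a score its effect on the margins. Let $\Pi$ be its adjoint. For $J\in C_c^1((0,1)^d)$, integration by parts gives
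\begin{equation}\label{eq:Pi}
\Pi J(u)=J(u)-\int Jc+\sum_{j=1}^d\int\partial_jJ(v)\,\bigl(\ind_{\{u_j\le v_j\}}-v_j\bigr)\,c(v)\dd v .
\end{equation}
This is the familiar influence function of the linear rank statistic with score function $J$ \cite{RSZ,GGR}.

\subsection{Rigidity and the structure of the tangent space}

For $B\in\mathcal B$ and odd $a\in H^1_\loc(\R)$, let $v_{B,a}(z)=B\Omega z+a(z)$. Define
$$\cL=\bigl\{b(r)+Sv_{B,a}:\ b(r)\in L^2_\loc(\R^d),\ B\in\mathcal B,\ a\in H^1_\loc(\R)\text{ odd}\bigr\}.$$
Here $a$ and $b$ may grow arbitrarily fast. Since $Sv_{0,\id}=d-\psi(r)$ is radial, an element of $\cL$ can determine $a$ only up to a linear function. The next theorem shows that this is the only ambiguity, with a constant that does not deteriorate in the tails. Write $a^{(t)}(x)=a(tx)/t$.

\begin{theorem}[Rigidity inequality]\label{thm:rigid}
Let $\Sigma\neq I_d$ and $\lambda>1$. There are $K,t_*<\infty$ such that, for all $t\ge t_*$ and all $h=b(r)+Sv_{B,a}\in\cL$,
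$$|B|+\min_{\mu\in\R}\bigl\|a^{(t)}-\mu\,\id\bigr\|_{L^2(-1,1)}\le\frac{K}{\psi(t)}\Bigl(\int_{r(z)<\lambda}h(tz)^2\dd z\Bigr)^{1/2}.$$
\end{theorem}

Let $\cJ$ be the space of all $J\in L^2(P)$ with compact support in $\R^d$ such that $\E[Jh]=0$ for every $h\in\cL$.

\begin{theorem}[Tangent space]\label{thm:tangent}
Let $\Sigma\ne I_d$. Then
\begin{align}
\cT&=\Bigl\{S(B\Omega z)+b(r)+\sum_{j=1}^dS_j\alpha_j:\ B\in\mathcal B,\ b(r)\in L_0^2(P),\ \alpha_j\in L^2_0(0,1)\Bigr\}\label{eq:T1}\\
&=\{h\in L^2_0(P):\ \Pi^*h\in\cL\}.\label{eq:T2}
\end{align}
Moreover, $\Pi\cJ$ is a dense subspace of the orthogonal complement of $\cT$ in $L^2_0(P)$.
\end{theorem}

No closure is needed in \eqref{eq:T1}. The last assertion says that linear rank statistics with compactly supported scores can remove all of the inefficiency $\varphi-\varphi^*$.

\begin{remark}[The identity matrix]\label{rem:id}
Theorem~\ref{thm:rigid} fails for $\Sigma=I_d$. Take $d=2$ and, up to scale, $g(r)\propto(1+r^2)^{-5/3}$, the Student-$t$ generator with $\nu=4/3$. For $a(x)=x(1+x^2)(\frac12+x^2)$ one finds $Sv_{0,a}=\frac53(1+r^2)^2-\frac12(1+r^2)-\frac16$, which is radial.
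\end{remark}

\section{Estimation}\label{sec:est}

We observe $n$ independent copies of $X$. Their unobserved probability integral transforms are denoted by $U^1,\dots,U^n$. The estimator starts from an inefficient statistic and subtracts a rank statistic that estimates zero.

\subsection{Initial estimators}

Call a functional $\theta$ of the copula \emph{admissible} if, at every distribution in $\mathcal P$, it has a gradient $\varphi$ and there are rank-based statistics $\widetilde\theta_n$ and $\wh\varphi_1,\dots,\wh\varphi_n$, not depending on the distribution, such that
\begin{equation}\label{eq:adm}
\widetilde\theta_n-\theta=\frac1n\sum_{i=1}^n\varphi(U^i)+o_P(n^{-1/2}),\qquad \frac1n\sum_{i=1}^n\bigl(\wh\varphi_i-\varphi(U^i)\bigr)^2=o_P(1).
\end{equation}
By Hoeffding's decomposition, this holds for smooth functions of the means of rank U-statistics, with $\wh\varphi_i$ obtained from the empirical projections. Examples are Spearman's rho and, by \eqref{eq:kendall}, the entry $\Sigma_{jl}$, for which
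\begin{equation}\label{eq:phitau}
\varphi_{jl}(u)=\pi\bigl(1-\Sigma_{jl}^2\bigr)^{1/2}\bigl(4C_{jl}(u_j,u_l)-2u_j-2u_l+1-\tau_{jl}\bigr).
\end{equation}
Here $C_{jl}$ is a bivariate margin of $C$, and $c_{jl}$ will denote its density.

\begin{proposition}\label{prop:xi}
For every $d\ge2$, Chatterjee's $\xi$ is admissible. On the latent scale, with $z=(x,y)\in\R^{d-1}\times\R$, its gradient is
\begin{equation}\label{eq:phixi}
\varphi_\xi(x,y)=12\int_y^\infty G(s\mid x)\dd F(s)-6\int G(s\mid x)^2\dd F(s)+6\,\E\bigl[G(y\mid Z_1,\dots,Z_{d-1})^2\bigr]-2(\xi+2).
\end{equation}
This is also the gradient under unrestricted dependence, so $\|\varphi_\xi\|^2$ is the bound studied in \cite{DH}.
\end{proposition}

\subsection{Fitting the copula in the bulk}

Put $\delta=1/\log n$, $Q_n=[\delta,1-\delta]^d$ and $\gamma=1/(50d^2)$. In terms of $\vt=(\Sigma,q,L)$, the copula density is
\begin{equation}\label{eq:cdens}
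c_\vt(u)=\exp\bigl\{L\bigl(q(u)^\tp\Sigma^{-1}q(u)\bigr)\bigr\}\prod_{j=1}^dq'(u_j).
\end{equation}
If $j\ne l$ and $\Sigma_{jl}\ne0$, then for every sign vector $\mathbf s\in\{-1,1\}^d$,
\begin{align}
q'(u)&=c_{jl}(u,\tfrac12)\Big/\Bigl(c_{jl}(\tfrac12,\tfrac12)-\Sigma_{jl}^{-1}\int_{1/2}^u\partial_2c_{jl}(v,\tfrac12)\dd v\Bigr),\label{eq:q}\\
L\bigl(\mathbf s^\tp\Omega\mathbf s\,q(\tfrac12+v)^2\bigr)&=\tfrac12\log\bigl[c(\tfrac12+v\mathbf s)\,c(\tfrac12-v\mathbf s)\bigr]-d\log q'(\tfrac12+v),\label{eq:L}
\end{align}
where $\Sigma_{jl}^{-1}$ means $1/\Sigma_{jl}$. Formula \eqref{eq:q} is an integrated form of the differential equation in \cite[Eq.~(11)]{DF}.

We estimate $\vt$ by substitution. Let $\wh\Sigma$ be the estimator from \eqref{eq:kendall}. Choose $j\ne l$ to maximize $|\wh\Sigma_{jl}|$, and $\mathbf s$ to maximize $\mathbf s^\tp\wh\Sigma^{-1}\mathbf s$. Estimate $c$ and $c_{jl}$ by kernel smoothing of the normalized ranks, with bandwidth $n^{-\gamma/(2d+12)}$ and a $C_c^\infty$ kernel of order at least $(d+6)/\gamma$. On $[\delta/2,1-\delta/2]$, define $\wh q\,'$ by averaging the estimates of \eqref{eq:q} at $u$ and $1-u$, and set $\wh q(\frac12)=0$. Then \eqref{eq:L} defines $\wh L$ on $[0,\wh s]$, where $\wh s=\mathbf s^\tp\wh\Sigma^{-1}\mathbf s\,\wh q(1-\delta/2)^2$.

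For a direction $\dot\vt=(\dot\Sigma,\dot q,\dot L)$ with $\dot\Sigma\in\mathcal B$ and $\dot q(1-u)=-\dot q(u)$, let $\dot c_\vt[\dot\vt]$ be the directional derivative of \eqref{eq:cdens}, and put
$$|\dot\vt|_n=|\dot\Sigma|+\|\dot q\|_{C^2[\delta,1-\delta]}+\|\dot L\|_{C^2[0,\wh s]}.$$

\begin{lemma}\label{lem:fit}
If $\Sigma\ne I_d$, then $\wh\vt=(\wh\Sigma,\wh q,\wh L)$ is well defined with probability tending to one. The three quantities
$$|\wh\vt-\vt|_n,\qquad \sup_{Q_n}|c_{\wh\vt}-c|,\qquad \sup_{|\dot\vt|_n\le1}\ \sup_{Q_n}\bigl|\dot c_{\wh\vt}[\dot\vt]-\dot c_\vt[\dot\vt]\bigr|$$
are $o_P(n^{-1/2+\gamma})$, and $\sup_{Q_n}\bigl|c_{\wh\vt}-c-\dot c_{\wh\vt}[\wh\vt-\vt]\bigr|=o_P(n^{-1+2\gamma})$.
\end{lemma}

\subsection{The efficient estimator}

Split the sample into halves $\cI_1$ and $\cI_2$. Let $\wh U^i$ be the vector of ranks of observation $i$ within its half, divided by one plus the size of that half. Compute $\wh\vt$ and $(\wh\varphi_i)_{i\in\cI_1}$ from $\cI_1$ alone, and define $\wh\Pi$ by \eqref{eq:Pi} with $c_{\wh\vt}$ in place of $c$. Let $\wh J$ minimize, up to an error $1/n$,
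\begin{equation}\label{eq:crit}
V_n(J)=\frac1{|\cI_1|}\sum_{i\in\cI_1}\bigl(\wh\varphi_i-\wh\Pi J(\wh U^i)\bigr)^2
\end{equation}
over all $J\in C^2([0,1]^d)$ that vanish outside $Q_n$ and satisfy
\begin{equation}\label{eq:constr}
\|J\|_{C^2}\le n^{1/(10d)},\qquad \Bigl|\int J\,\dot c_{\wh\vt}[\dot\vt]\Bigr|\le n^{-2\gamma}|\dot\vt|_n\quad\text{for all }\dot\vt .
\end{equation}
This is a convex problem, and $J=0$ is feasible. The idea of minimizing a variance under an approximate orthogonality constraint is borrowed from debiasing in regression \cite{JM}. Put
$$\Delta_1=\frac1{|\cI_2|}\sum_{i\in\cI_2}\wh J(\wh U^i)-\int\wh J\,c_{\wh\vt}.$$
If the fit is undefined or $\max_{j\ne l}|\wh\Sigma_{jl}|<\delta$, take $\wh J=0$. Define $\Delta_2$ by exchanging the halves, and set
$$\wh\theta_n=\widetilde\theta_n-\tfrac12(\Delta_1+\Delta_2).$$
This is a function of the ranks. As the ranks take finitely many values, no measurability question arises.

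\begin{theorem}[Semiparametric efficiency]\label{thm:main}
Let $\theta$ be admissible, for instance $\theta=\xi$ or $\theta=\Sigma_{jl}$. At every distribution in $\mathcal P$ with $\Sigma\ne I_d$,
$$\sqrt n\,(\wh\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi^*(U^i)+o_P(1)\xrightarrow{d}N\bigl(0,\sell^2(\theta)\bigr).$$
Thus $\wh\theta_n$ is regular and efficient in the elliptical copula model. Moreover, $V_n(\wh J)\to\sell^2(\theta)$ in probability.
\end{theorem}

Applied entrywise, the expansion gives joint efficiency for $(\Sigma,\xi)$. The last assertion provides confidence intervals whenever $\sell^2(\theta)>0$.

\begin{remark}[Scope]
At $\Sigma=I_d$ we have $\wh\theta_n=\widetilde\theta_n$ with probability tending to one. The estimator remains asymptotically linear there, but we do not claim efficiency. All limits are pointwise in the distribution. The tuning constants were chosen to keep the proof short, and we make no claim about finite samples.
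\end{remark}

\section{Comparison with existing estimators}\label{sec:comp}

The asymptotic variance of $\wh\theta_n$ never exceeds that of $\widetilde\theta_n$, and it is strictly smaller exactly when $\varphi\notin\cT$. Theorems~\ref{thm:rigid} and \ref{thm:tangent} let us decide this.

\begin{theorem}[Inefficiency of Kendall's tau]\label{thm:kendall}
Let $\Sigma\ne I_d$ and $j\ne l$.
\begin{enumerate}[(i)]
\item For every generator satisfying Assumption~\ref{ass:G}, $\sell^2(\Sigma_{jl})<\|\varphi_{jl}\|^2$.
\item For the Gaussian generator, $\sell^2(\Sigma_{jl})=(1-\Sigma_{jl}^2)^2$.
\end{enumerate}
\end{theorem}

The value in (ii) is the bound of Klaassen and Wellner \cite{KW} for a copula known to be Gaussian.

\begin{theorem}[Gain from ellipticity for $\xi$]\label{thm:gain}
Suppose that $\Sigma_{jd}\ne0$ for some $j<d$, and that $d=2$ or $\kappa<\infty$. Then $\sell^2(\xi)<\|\varphi_\xi\|^2$.
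\end{theorem}

In particular, our estimator beats the unrestricted bound at the bivariate Student-$t$ copula for all $\nu>0$ and all $\rho\ne0$.

\section{Proofs of Section~\ref{sec:tangent}}\label{sec:p2}

We write $K$ for constants that may change from line to line, and
$$\Psi=1+|\psi|,\qquad H=-\log g,\qquad \langle x\rangle=(1+x^2)^{1/2},\qquad D_j=\langle z_j\rangle\,\partial/\partial z_j .$$
We use the following facts on regular variation \cite[Section~1.5]{BGT}. As $t\to\infty$, $\psi(tr)/\psi(t)\to r^\beta$ locally uniformly in $r>0$. Potter's bound $\psi(tr)/\psi(t)\le2\max(r^{\beta-1/2},r^{\beta+1/2})$ holds once $t$ and $tr$ are large. Since $H'(r)=\psi(r)/r$, the function $H$ is regularly varying with index $\beta$, $\Psi\le K(1+|H|)$, and $H(r)/\log r\to\kappa$. If $\kappa<\infty$, then $\beta=0$.

For nonempty $I\subseteq\{1,\dots,d\}$, let $p_I$ be the density of $Z_I$ and $r_I=(z_I^\tp(\Sigma_{II})^{-1}z_I)^{1/2}$.

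\begin{lemma}\label{lem:tail}
Let $k\ge1$.
\begin{enumerate}[(a)]
\item $\E[\Psi(R)^k\mid Z_I=z_I]\le K\Psi(r_I)^k$.
\item The function $\Lambda(x)=\langle x\rangle f(x)/\bigl(F(x)(1-F(x))\bigr)$ satisfies $K^{-1}\Psi(|x|)\le\Lambda(x)\le K\Psi(|x|)$.
\item There is $N$ such that, for $0<\epsilon\le1/4$ and arguments in $[\epsilon,1-\epsilon]$, the functions $c^{\pm1}$, $c_{jl}^{\pm1}$, $q$, $1/q'$ and their derivatives up to order $k$ are bounded by $\epsilon^{-N}$.
\item For predictors in the same range, the derivatives up to order $k$ of $G(y\mid\cdot)$ with respect to the variables $\log(u_j/(1-u_j))$, $j<d$, are bounded by $(\log(1/\epsilon))^N$, uniformly in $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $\kappa=\infty$ and $|I|<d$. Given $Z_I$, we have $R^2=r_I^2+\varrho^2$, where $\varrho$ has density proportional to $\varrho^{d-|I|-1}g(R)$. For any $N$, all sufficiently large $r_I$ and all $m\ge1$, comparison with the event $\{R\le2r_I\}$ gives
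\begin{equation}\label{eq:shell}
\PP\bigl(2^mr_I<R\le2^{m+1}r_I\mid Z_I=z_I\bigr)\le K2^{md}\,\frac{g(2^mr_I)}{g(2r_I)}\le K2^{md-(m-1)N},
\end{equation}
with $K$ independent of $N$. Potter's bound yields (a) for large $r_I$. For bounded $r_I$, the conditional moment is bounded because $g$ decays faster than every power.

(b) By symmetry and continuity, it suffices to consider large $x$. From $f(x)=Kx^{d-1}\int_0^\infty v^{d-2}g(x\langle v\rangle)\dd v$ we get
$$-xf'(x)/f(x)=\E[\psi(R)\mid Z_1=x]-d+1 .$$
If $\kappa<\infty$, this tends to $\kappa-d+1$, and $\Lambda(x)\to\kappa-d>0$ by l'H\^opital's rule. If $\kappa=\infty$, it is comparable to $\psi(x)$, by (a) and because \eqref{eq:shell} gives $\PP(x\le R\le4x\mid Z_1=x)\ge1/2$. Then $(xf/\psi)'=(f/\psi)(1+xf'/f-x\psi'/\psi)$ is comparable to $-f$. Integration shows that $1-F$ is comparable to $xf/\psi$.

(c) Assumption~\ref{ass:G} gives $|\partial^{\mathbf k}\log p|\le K\Psi(r)\langle r\rangle^{-|\mathbf k|}$ for every multi-index $\mathbf k\ne0$. Hence $|D^{\mathbf k}p|\le K\Psi(r)^{|\mathbf k|}p$. Integrating out the other coordinates and using (a), we obtain
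\begin{equation}\label{eq:Dk}
|D^{\mathbf k}p_I|\le K\Psi(r_I)^{|\mathbf k|}p_I .
\end{equation}
Let $x=q(1-\epsilon)$. Since $\kappa>d$, we have $\epsilon\le\PP(R>x)\le Kx^dg(x)\le Ke^{-H(x)/K}$. On the given range $r_I\le Kx$. Regular variation of $H$ therefore gives
$$|H(r)|+\Psi(r)+\log\langle r\rangle\le K\log(1/\epsilon)\qquad\text{for } r\le r_I+1 .$$
In particular, $p_I\ge K^{-1}\min_{r\le r_I+1}g(r)\ge\epsilon^N$. Now (c) follows from \eqref{eq:Dk}, the identity $q'=1/f(q)$ and the chain rule.

(d) For $I=\{1,\dots,d-1\}$, the right-hand side of \eqref{eq:Dk} also bounds $|D^{\mathbf k}(Gp_I)|$. Thus $|D^{\mathbf k}G|\le K\Psi(r_I)^{|\mathbf k|}$. Differentiation in the $j$th logit is the operator $\Lambda(z_j)^{-1}D_j$. By (b), \eqref{eq:Dk} and the identities
$$D\Lambda=\Lambda\bigl(D\log(\langle x\rangle f)+(2F-1)\Lambda\bigr),\qquad DF=F(1-F)\Lambda,$$
all $D$-derivatives of $1/\Lambda$ are bounded by powers of $\Psi$. This proves (d).
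\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:Sj}}]
We follow the argument of \cite[Section~4.7]{BKRW} and \cite[Lemma~2.4]{SAW}. With $x=q(u)$, Lemma~\ref{lem:tail}(a) and (b) give
$$\E\bigl[(\partial_j\log c)^2\mid U_j=u\bigr]=\frac{\Var(\partial_{z_j}\log p\mid Z_j=x)}{f(x)^2}\le\frac{K\Psi(|x|)^2}{\langle x\rangle^2f(x)^2}\le\frac K{u^2(1-u)^2}.$$
Hardy's inequality $\int_0^1A(u)^2u^{-2}(1-u)^{-2}\dd u\le K\int_0^1\alpha^2$ shows that $S_j$ is bounded. The functions $\alpha$ with $A\in C_c^\infty(0,1)$ are dense in $L_0^2(0,1)$, and $S_j$ maps them into $\cT_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rigid}}]
We argue by compactness, as in the usual proof of Korn's inequality. Relabel the coordinates so that $\sigma=\Sigma e_1$ is not equal to $e_1$. Then $\Omega e_1$ is not a multiple of $e_1$ either, and $0<\max_{j\ge2}|\sigma_j|<1$.

Suppose the assertion is false. After rescaling and absorbing a linear part of $a$ into $b$, we find $t_n\to\infty$, $B_n\in\mathcal B$, radial functions $b_n$, and odd functions $a_n\perp\id$ in $L^2(-1,1)$ such that $|B_n|+\|a_n\|_{L^2(-1,1)}=1$ and
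\begin{equation}\label{eq:hn}
h_n=b_n(r)+\varepsilon_n\sum_ja_n'(z_j)-m_n(r)\,z^\tp\Omega v_{B_n,a_n}\to0\quad\text{in }L^2(\{r<\lambda\}).
\end{equation}
Here $\varepsilon_n=1/\psi(t_n)\to\varepsilon=1/\kappa$, and $m_n(r)=\psi(t_nr)/(\psi(t_n)r^2)\to r^{\beta-2}$ locally uniformly on $(0,\infty)$. Along a subsequence, $B_n\to B$ and $a_n\to a$ weakly in $L^2(-1,1)$.

\emph{Step 1: strong convergence, by reflection.} Write $z=x\sigma+w$ with $w_1=0$. Then $z_1=x$, $r^2=x^2+w^\tp\Omega w$ and $\Omega z=xe_1+\Omega w$. The reflection $w\mapsto-w$ thus preserves both $z_1$ and $r$.

Choose a nonzero even function $\omega_0\ge0$ in $C_c^\infty(\{w_1=0\}\setminus\{0\})$. Take its support so close to $0$ that $r<\lambda$ and $|z_j|<1$ for $j\ge2$ whenever $|x|\le1$. The linear form $(\Omega w)_1$ does not vanish identically on $\{w_1=0\}$, so $\omega(w)=(\Omega w)_1\omega_0(w)$ is odd and nonzero.

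Integrate \eqref{eq:hn} against $\omega(w)\dd w$. The terms $b_n(r)$, $\varepsilon_na_n'(x)$ and $m_n(r)\,x\,a_n(x)$ are even in $w$ and drop out. In each term with $j\ge2$, integrate by parts in $w_j$ if $a_n'$ occurs, and substitute $y=x\sigma_j+w_j$. For almost every $x\in[-1,1]$ this gives
$$a_n(x)\int m_n(r)(\Omega w)_1^2\,\omega_0(w)\dd w=\int_{-1}^1k_n(x,y)\,a_n(y)\dd y+\ell_n(x)-\int h_n(x\sigma+w)\,\omega(w)\dd w,$$
where $\ell_n$ is the contribution of $B_n$. Since $r$ stays away from $0$, the factor on the left, $k_n$ and $\ell_n$ converge uniformly to smooth functions, and the first limit is strictly positive. The last term tends to $0$ in $L^2(-1,1)$. Hence $a_n\to a$ strongly, and $a$ is smooth on $[-1,1]$. In particular,
\begin{equation}\label{eq:norm}
|B|+\|a\|_{L^2(-1,1)}=1,\qquad a\perp\id .
\end{equation}

\emph{Step 2: the limit equation.} Pass to the limit in \eqref{eq:hn} in the sense of distributions on $\{0<r<1\}$. A limit of radial functions is invariant under all linear maps that preserve $r$. Since $\varepsilon=0$ or $\beta=0$, it follows that the smooth function
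$$W(z)=\varepsilon r^2\sum_ja'(z_j)-z^\tp\Omega v_{B,a}(z)$$
depends only on $r$ in $\{r<1\}$. The same is then true of its quadratic Taylor term $(\varepsilon d-1)a'(0)r^2-z^\tp\Omega B\Omega z$. So $B$ is a multiple of $\Sigma$, and its zero diagonal forces $B=0$.

Replace $a$ by $a-a'(0)\,\id$, which changes $W$ by a multiple of $r^2$. Now $a(0)=a'(0)=a''(0)=0$. We show that $a=0$, which contradicts \eqref{eq:norm}. If $w^\tp\Omega z=0$, the derivative of $W$ at $z$ in direction $w$ vanishes, that is,
\begin{equation}\label{eq:tang}
\varepsilon r^2\sum_jw_j\,a''(z_j)=w^\tp\Omega\,a(z)+\sum_j(\Omega z)_j\,w_j\,a'(z_j).
\end{equation}

\emph{Step 3: two tangential directions.} First take $z=xe_1$ and $w=\Omega_{1k}e_1-\Omega_{11}e_k$, where $k\ge2$ and $\Omega_{1k}\ne0$. Then \eqref{eq:tang} reads $\varepsilon xa''(x)=a'(x)$ for small $x>0$. Near $0$ we therefore have $a=0$ if $\kappa=\infty$, and $a(x)=a_*x|x|^\kappa$ for a constant $a_*$ if $\kappa<\infty$.

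Next let $M=\Sigma-\sigma\sigma^\tp$. This matrix is positive semidefinite, and its first row vanishes. Taking $z=x\sigma$ and $w=Me_k$ in \eqref{eq:tang}, so that $\Omega w=e_k-\sigma_ke_1$, gives
\begin{equation}\label{eq:panto}
\varepsilon x^2\sum_{j\ge2}M_{jk}\,a''(\sigma_jx)=a(\sigma_kx)-\sigma_ka(x),\qquad 0<x<1,\quad 1\le k\le d .
\end{equation}
Suppose $\kappa<\infty$ and $a_*\ne0$, and put $y_j=\sigma_j|\sigma_j|^{\kappa-2}$. For small $x$, \eqref{eq:panto} becomes $(\kappa+1)(My)_k=\sigma_k(|\sigma_k|^\kappa-1)$. Consequently,
$$0\le(\kappa+1)\,y^\tp My=\sum_k|\sigma_k|^\kappa\bigl(|\sigma_k|^\kappa-1\bigr)<0,$$
which is absurd. So $a$ vanishes near $0$ in all cases. If $a=0$ on $[0,s]$, then \eqref{eq:panto}, for an index $k\ge2$ with $\sigma_k\ne0$, shows that $a(x)=0$ for all $x\in(0,1)$ with $x\le s/\max_{j\ge2}|\sigma_j|$. Iterating gives $a=0$.
\end{proof}

The next lemma recovers $b(r)$ from the values of $a$ on an interval strictly smaller than $[-r,r]$. This gap is what makes light tails tractable. Let $\varsigma$ be the law of $Z/R$ on the ellipsoid $\{r=1\}$.

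\begin{lemma}\label{lem:cone}
There is $\eta\in(0,1)$ such that, for $h=b(r)+Sv_{B,a}\in\cL$ and almost every $s>0$,
$$|b(s)|\le K\|h(s\,\cdot)\|_{L^2(\varsigma)}+K\Psi(s)\bigl(|B|+\|a^{(s)}\|_{L^2(-\eta,\eta)}\bigr).$$
\end{lemma}

\begin{proof}
Away from the $2d$ points $\pm\Sigma e_j$, every coordinate function on the ellipsoid has modulus less than $1$ and no critical point. Take a smooth probability density $\omega$ with respect to $\varsigma$ whose support avoids these points. Under $\omega\dd\varsigma$, each coordinate has a smooth density with support in some interval $(-\eta,\eta)$, $\eta<1$. For $r(w)=1$,
$$b(s)=h(sw)-\tr(B\Omega)-\sum_j(a^{(s)})'(w_j)+\psi(s)\,w^\tp\Omega v_{B,a^{(s)}}(w).$$
Integrate against $\omega\dd\varsigma$, and integrate the derivative terms by parts.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tangent}}]
\emph{Step 1: $\cL$ is closed in $L^2_\loc(\R^d)$.} Let $h_n=b_n+Sv_{B_n,a_n}$ converge in $L^2_\loc$. We may assume $a_n\perp\id$ on $(-t_*,t_*)$. By Theorem~\ref{thm:rigid}, applied to differences, $B_n$ converges and $a_n$ converges in $L^2_\loc(\R)$. By Lemma~\ref{lem:cone}, $b_n$ converges in $L^2_\loc(0,\infty)$. Hence $\sum_ja_n'(z_j)$ converges in $L^2_\loc(\R^d\setminus\{0\})$. Integrating against a smooth density in $(z_2,\dots,z_d)$ with compact support away from $0$ shows that $a_n'$ converges in $L^2_\loc(\R)$. Then $b_n$ converges in $L^2_\loc(\R^d)$, and the limit of $h_n$ lies in $\cL$.

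\emph{Step 2: if $h=b+Sv_{B,a}\in\cL\cap L^2(P)$, then $b\in L^2(P)$.} Since $S(B\Omega z)\in L^2(P)$, we may assume $B=0$. Fix $\lambda>1$ with $\lambda^2\eta\le1$ and $\lambda^{2\beta}<2$. For large $k$, put
$$t_k=\lambda^k,\qquad\psi_k=\psi(t_k),\qquad w_k=t_k^d\,g(t_{k+1}),\qquad m_k^2=t_k^{-d}\int_{r<t_{k+1}}h^2\dd z .$$
For large $t$, the function $g$ decreases and $g(\lambda t)\le\lambda^{-d}g(t)$. So $\sum_{k:\,t_{k+1}>r}g(t_{k+1})\le Kg(r)$, and therefore
\begin{equation}\label{eq:sum}
\sum_kw_km_k^2\le K\|h\|^2 .
\end{equation}
Let $\mu_k\,\id$ be the projection of $a^{(t_k)}$ onto the linear functions in $L^2(-1,1)$. Theorem~\ref{thm:rigid} gives
\begin{equation}\label{eq:mu}
\|a^{(t_k)}-\mu_k\,\id\|_{L^2(-1,1)}\le Km_k/\psi_k,\qquad|\mu_k-\mu_{k-1}|\le Km_k/\psi_k,
\end{equation}
where the second bound follows by restricting the first to $(-1/\lambda,1/\lambda)$. The numbers $y_k=w_k^{1/2}\psi_k|\mu_k|$ thus satisfy
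$$y_k\le\frac{w_k^{1/2}\psi_k}{w_{k-1}^{1/2}\psi_{k-1}}\,y_{k-1}+Kw_k^{1/2}m_k .$$
The fraction tends to $\lambda^{(d-\kappa)/2}<1$, read as $0$ if $\kappa=\infty$. With \eqref{eq:sum}, this yields $\sum_ky_k^2<\infty$.

For $s\in[t_{k+1},t_{k+2}]$ we have $\eta s\le t_k$. Apply Lemma~\ref{lem:cone} to the representation $h=b+\mu_k(d-\psi)+Sv_{0,a-\mu_k\id}$. By \eqref{eq:mu},
$$|b(s)|\le K\|h(s\,\cdot)\|_{L^2(\varsigma)}+Km_k+K\psi_k|\mu_k| .$$
Since $R$ is independent of $Z/R$ and $\PP(t_{k+1}\le R\le t_{k+2})\le Kw_k$, summation over $k$ gives $\E b(R)^2<\infty$.

\emph{Step 3: the remaining part is a marginal score.} With $v=v_{0,a}$, Step 2 shows that $Sv\in L^2(P)$ and $\|a^{(t_k)}\|_{L^2(-1,1)}\le Kw_k^{-1/2}$. Let $\zeta_k=\zeta(r/t_k)$ be a smooth cutoff that equals $1$ for $r\le t_k$ and $0$ for $r\ge t_{k+1}$. Then
$$\E|v\cdot\nabla\zeta_k|\le Kt_k^d\,g(t_k)\,w_{k+1}^{-1/2}\le Kt_k^{d/2}\,g(t_k)\,g(\lambda^2t_k)^{-1/2}.$$
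The logarithm of the right-hand side is $\frac d2\log t_k-(1-\frac12\lambda^{2\beta}+o(1))H(t_k)$. It tends to $-\infty$, both when $\kappa\in(d,\infty)$ and $\beta=0$, and when $\kappa=\infty$. Integrating by parts against $\zeta_k$ and letting $k\to\infty$, we get
$$\E[\chi(Z_j)\,Sv]=-\E[\chi'(Z_j)\,a(Z_j)]\qquad\text{whenever }\chi'\in C_c^\infty(\R).$$
So $\alpha_j=\E[Sv\mid U_j]$ is centered, and $f(x)a(x)=\int_0^{F(x)}\alpha_j$. By \eqref{eq:Sj}, $Sv=\sum_jS_j\alpha_j$.

\emph{Step 4: conclusion.} Denote the sets on the right of \eqref{eq:T1} and \eqref{eq:T2} by $\cT_1$ and $\cT_2$. Steps 2 and 3, applied to $\Pi^*h$, give $\cT_2\subseteq\cT_1$. Lemma~\ref{lem:Sj} gives $\cT_1\subseteq\cT$. By Step 1, $\cT_2$ is closed, so it remains to check $\cT_0\subseteq\cT_2$.

The operator $\Pi^*$ annihilates the marginal scores, because $\E[S_j\alpha\mid U_k]$ equals $\alpha$ for $k=j$ and $0$ otherwise. It fixes the correlation scores, because the margins of $Z$ do not depend on $\Sigma$. For a generator score $h$, the function $\E[h\mid Z_j=x]$ is even, centered and the same for all $j$. Hence
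\begin{equation}\label{eq:radial}
\Pi^*h=h-Sv_{0,a},\qquad\text{where }a(x)=\E[h\ind_{\{Z_1\le x\}}]/f(x)\text{ is odd}.
\end{equation}
Thus $\cT=\cT_1=\cT_2$.

The dual of $L^2_\loc$ consists of the $L^2$ functions with compact support. By Step 1 and the Hahn--Banach theorem, $\Pi^*h\in\cL$ holds if and only if $\langle h,\Pi J\rangle=\E[J\,\Pi^*h]=0$ for all $J\in\cJ$. So $\cT=(\Pi\cJ)^\perp$, which proves the last assertion.
\end{proof}

\section{Proofs of Section~\ref{sec:est}}\label{sec:p3}

In this section, $\Lambda_n$ denotes a fixed power of $\log n$ that may change from line to line.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:xi}}]
All statistics below use only order comparisons, so we may work on the latent scale. For a measurable function $\Gamma(y\mid x)$ with values in $[0,1]$, put
$$k_\Gamma\bigl((x,y),(x',y')\bigr)=2\cdot\ind_{\{y\le y'\}}\Gamma(y'\mid x)-\Gamma(y'\mid x)^2 .$$
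Let $\|\cdot\|_\times$ be the norm of $L^2(P^{\mathbf X}\otimes P^Y)$. Then \eqref{eq:xi} gives
\begin{equation}\label{eq:quad}
\xi+2=6\,(P\otimes P)k_\Gamma+6\,\|\Gamma-G\|_\times^2 .
\end{equation}
Consider any path $P_t$ with continuous margins that is differentiable in quadratic mean. Apply \eqref{eq:quad} to $P_t$, with $\Gamma$ the conditional distribution function under $P$. The last term is at most a constant times the squared Hellinger distance of $P_t$ and $P$, so it is $O(t^2)$. Differentiating the bounded bilinear term gives the gradient \eqref{eq:phixi}.

Next, we construct $\wh G$ with $\|\wh G-G\|^2_\times=o_P(n^{-1/2})$ from half of the sample. Let $T(x)$ be the vector of logits of the numbers $F(x_j)$, $j<d$, truncated to $[1/n,1-1/n]$. Define $\wh T$ in the same way from the empirical margins of one quarter of the sample. For $u,v\in[1/n,1]$, we have $|\log v-\log u|\le2(\log n)|v-u|/u$. Together with the binomial variance, this gives $\E\int|\wh T-T|^2\dd P^{\mathbf X}\le\Lambda_n/n$.

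On a second quarter, regress $\ind_{\{Y\le y\}}$ by least squares on the piecewise polynomials in $\wh T$ of degree $2d$ over a grid of mesh $n^{-1/(4d)}$. Take the solution of minimal norm and truncate it to $[0,1]$. This defines $\wh G(y\mid\cdot)$. The regression space has dimension $N\le\Lambda_nn^{1/4}$. By \cite[Theorem~11.3]{GKKW}, for responses in $[0,1]$, the expected squared $L^2$ error of a truncated least squares estimator is at most $KN\log n/n$ plus eight times the squared $L^2$ distance of the regression function from the space. By Lemma~\ref{lem:tail}(d) with $\epsilon=1/n$, Taylor's formula and the bound for $\wh T-T$, this squared distance has expectation at most $\Lambda_n/n$, uniformly in $y$. Hence $\E\|\wh G-G\|_\times^2\le\Lambda_nn^{-3/4}$.

We now cross-fit as in \cite{DH}. On the other half of the sample, let $\widetilde\xi+2$ be six times the U-statistic with kernel $k_{\wh G}$. Given $\wh G$, the U-statistic with kernel $k_{\wh G}-k_G$ has mean $-\|\wh G-G\|_\times^2$ and variance at most $K\|\wh G-G\|_\times^2/n$. It is therefore $o_P(n^{-1/2})$, and Hoeffding's decomposition for $k_G$ yields the influence function $\varphi_\xi$. Let $\wh\varphi_i+2(\widetilde\xi+2)$ be six times the average of $k_{\wh G}(Z^i,Z^l)+k_{\wh G}(Z^l,Z^i)$ over the other indices $l$ of that half. The conditional mean squared error of $\wh\varphi_i$ is at most $K(\|\wh G-G\|_\times^2+1/n)$. Exchanging the halves and averaging the two estimates gives \eqref{eq:adm}.
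\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fit}}]
We first verify the inversion formulas. The density $p_{jl}(x,y)=c_{jl}(F(x),F(y))f(x)f(y)$ is a function of $x^2-2\Sigma_{jl}xy+y^2$. Hence $\partial_yp_{jl}(x,0)=-\Sigma_{jl}\,\partial_xp_{jl}(x,0)$. Integrating in $x$ and using $f(0)=1$ and $f'(0)=0$ gives \eqref{eq:q}. Formula \eqref{eq:L} is immediate from \eqref{eq:cdens}.

We have $|\wh\Sigma-\Sigma|=O_P(n^{-1/2})$, so the selected entry $\Sigma_{jl}$ is nonzero with probability tending to one. The empirical distribution function of the normalized ranks is uniformly within $O_P(n^{-1/2})$ of $C$. Integrate by parts in all variables to bound the stochastic error of the kernel estimators, and use Lemma~\ref{lem:tail}(c) to bound their bias. For arguments in $[\delta/2,1-\delta/2]$, the errors in $c$ and $c_{jl}$ are then $O_P(n^{-1/2+\gamma/2})$ in $C^6$.

Put $\epsilon_n=\Lambda_nn^{-1/2+\gamma/2}$. By Lemma~\ref{lem:tail}(c), the functions in \eqref{eq:q} and \eqref{eq:L} have derivatives bounded by $\Lambda_n$, and the denominators and arguments of logarithms are at least $1/\Lambda_n$. The derivatives of $L$ grow at most polynomially. So $\wh q-q$ is $O_P(\epsilon_n)$ in $C^6$, and the even function $r\mapsto\wh L(r^2)-L(r^2)$ is $O_P(\epsilon_n)$ in $C^4$ on $\{r^2\le\wh s\}$. The $C^2$ norm of a function is bounded by a constant times the $C^4$ norm of its composition with $r\mapsto r^2$. Thus $|\wh\vt-\vt|_n=O_P(\epsilon_n)$.

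By the choice of $\mathbf s$, the fitted quadratic form in \eqref{eq:cdens} is at most $\wh s-1/\Lambda_n$ on $Q_n$. With probability tending to one, the quadratic form therefore stays in $[0,\wh s]$ for all parameters on the segment from $\vt$ to $\wh\vt$. The remaining bounds follow from Taylor's formula in \eqref{eq:cdens}, with a further loss of a factor $\Lambda_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We work on the event that the fit is defined and $\max_{j\ne l}|\wh\Sigma_{jl}|\ge\delta$, whose probability tends to one. Put $N_n=n^{1/(10d)}$. Differentiating \eqref{eq:cdens} gives
\begin{equation}\label{eq:link}
\dot c_\vt[\dot\vt]/c=\dot L(r^2)-\tr(B\Omega)+Sv_{B,a},\qquad B=-\dot\Sigma/2,\quad a=\dot q\circ F .
\end{equation}

\emph{Step 1: linearization of $\Delta_1$.} Let $m=|\cI_2|$. For every fixed $J\in C^2$ with compact support,
\begin{equation}\label{eq:lin}
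\E\Bigl|\frac1m\sum_{i\in\cI_2}J(\wh U^i)-\int Jc-\frac1m\sum_{i\in\cI_2}\Pi J(U^i)\Bigr|\le\frac{K\|J\|_{C^2}}m .
\end{equation}
To see this, expand $J$ around $U^i$ and use $\E|\wh U^i-U^i|^2\le K/m$. Up to $O(\|J\|_{C^1}/m)$, the linear term is the U-statistic with kernel $\sum_j\partial_jJ(U^i)(\ind_{\{U^l_j\le U^i_j\}}-U^i_j)$. Its projection on $U^i$ vanishes, its projection on $U^l$ is the sum in \eqref{eq:Pi}, and its degenerate part has $L^2$ norm $O(\|J\|_{C^1}/m)$.

By \eqref{eq:constr} and Lemma~\ref{lem:fit},
$$\Bigl|\int\wh J\,(c_{\wh\vt}-c)\Bigr|\le n^{-2\gamma}|\wh\vt-\vt|_n+N_n\,o_P(n^{-1+2\gamma})=o_P(n^{-1/2}).$$
Applying \eqref{eq:lin} conditionally on the first half, we obtain
\begin{equation}\label{eq:Delta}
\Delta_1=\frac1m\sum_{i\in\cI_2}\Pi\wh J(U^i)+o_P(n^{-1/2}).
\end{equation}

\emph{Step 2: uniform convergence of the criterion.} Let $J$ satisfy \eqref{eq:constr}. Since $c$ has uniform margins, \eqref{eq:Pi} shows that $\Pi J$ is bounded by $KN_n$ and has Lipschitz constant at most $KN_n$. By Lemma~\ref{lem:fit} and $\max_i|\wh U^i-U^i|=O_P(n^{-1/2})$, we get $\max_i|\wh\Pi J(\wh U^i)-\Pi J(U^i)|=o_P(1)$, uniformly in $J$.

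Let $P_n$ be the empirical measure of $(U^i)_{i\in\cI_1}$, and let $\phi\in L^2(P)$. Partition the unit cube into cells of side of order $n^{-1/(d+2)}$, and apply the Cauchy--Schwarz inequality to the sum over the cells. This gives
$$\E\sup_k|(P_n-P)(\phi k)|\le K\|\phi\|\,n^{-1/(d+2)},$$
where $k$ runs over the $1$-Lipschitz functions bounded by $1$. Apply this to $\varphi\,\Pi J$ and to $(\Pi J)^2$. Since $N_n^2\,n^{-1/(d+2)}\to0$, \eqref{eq:adm} and the triangle inequality yield
\begin{equation}\label{eq:ULLN}
\sup_J\bigl|V_n(J)^{1/2}-\|\varphi-\Pi J\|\bigr|=o_P(1).
\end{equation}

\emph{Step 3: the variance is not larger than the bound.} Let $\epsilon>0$. By Theorem~\ref{thm:tangent}, there is $J\in\cJ$ with $\|\varphi-\varphi^*-\Pi J\|<\epsilon$. Let $J_n$ be its mollification in the variable $u$ at scale $n^{-3\gamma}$. Then $J_n\to J$ in $L^2(P)$, the supports stay in a fixed compact set, and $\|J_n\|_{C^2}\le Kn^{3\gamma(2+d/2)}=o(N_n)$.

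By \eqref{eq:link} and the definition of $\cJ$, we have $\int J\,\dot c_\vt[\dot\vt]=0$. On the fixed compact set, $\dot c_\vt[\dot\vt]$ has Lipschitz constant at most $K|\dot\vt|_n$. With Lemma~\ref{lem:fit}, this gives
$$\Bigl|\int J_n\,\dot c_{\wh\vt}[\dot\vt]\Bigr|\le\bigl(Kn^{-3\gamma}+o_P(n^{-1/2+\gamma})\bigr)|\dot\vt|_n,$$
uniformly in $\dot\vt$. So $J_n$ is feasible with probability tending to one. As $\Pi$ is bounded and $\epsilon$ is arbitrary, \eqref{eq:ULLN} implies
\begin{equation}\label{eq:upper}
\|\varphi-\Pi\wh J\|\le\|\varphi^*\|+o_P(1).
\end{equation}

\emph{Step 4: asymptotic orthogonality.} Let $h\in\cT_0$. By \eqref{eq:link} and Step 4 of the proof of Theorem~\ref{thm:tangent}, $c\,\Pi^*h=\dot c_\vt[\dot\vt]$ for a direction $\dot\vt$. In it, $\dot L$ is smooth and eventually constant. By \eqref{eq:radial}, $\dot q$ is the product of $q'$ and a smooth function on $[0,1]$. Thus $|\dot\vt|_n\le\Lambda_n$ by Lemma~\ref{lem:tail}(c). Now \eqref{eq:constr} and Lemma~\ref{lem:fit} give
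$$|\langle\Pi\wh J,h\rangle|=\Bigl|\int\wh J\,\dot c_\vt[\dot\vt]\Bigr|\le\Lambda_n\bigl(n^{-2\gamma}+N_n\,o_P(n^{-1/2+\gamma})\bigr)=o_P(1).$$
Since $\|\Pi\wh J\|=O_P(1)$ by \eqref{eq:upper}, the conclusion extends to all $h\in\cT$, in particular to $h=\varphi^*$. Therefore
$$\|\varphi-\varphi^*-\Pi\wh J\|^2=\|\varphi-\Pi\wh J\|^2-\|\varphi^*\|^2+2\langle\Pi\wh J,\varphi^*\rangle=o_P(1).$$
By Chebyshev's inequality, conditionally on the first half, we may replace $\Pi\wh J$ by $\varphi-\varphi^*$ in \eqref{eq:Delta}. The same holds for $\Delta_2$, and \eqref{eq:adm} gives the expansion of $\wh\theta_n$. Finally, \eqref{eq:ULLN} gives $V_n(\wh J)\to\|\varphi^*\|^2$ in probability.
\end{proof}

\section{Proofs of Section~\ref{sec:comp}}\label{sec:p4}

The gradients \eqref{eq:phitau} and \eqref{eq:phixi} are bounded. We first show that bounded elements of $\cT$ are of a special form.

\begin{lemma}\label{lem:bounded}
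Let $\Sigma\ne I_d$, and let $h\in\cT$ be bounded.
\begin{enumerate}[(a)]
\item If $\kappa=\infty$, then $h$ lies in the closed span of the generator scores and the marginal scores.
\item Let $\kappa<\infty$, and write $z=(x,y)\in\R^{d-1}\times\R$. Suppose that $h(tz)\to h_\infty(z)$ almost everywhere as $t\to\infty$, and that the limits $h_\infty(x,0\pm)$ exist. Then the jump $h_\infty(x,0+)-h_\infty(x,0-)$ is almost everywhere constant on $O=\{x:0<r(x,0)<1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\alpha_j=\E[h\mid U_j]$ are bounded. By Lemma~\ref{lem:tail}(b), the corresponding functions $a_j$ in \eqref{eq:Sj} satisfy $|a_j(x)|\le K\langle x\rangle/\Psi(|x|)$. Since $S_j\alpha_j=\alpha_j+a_j\,(\partial_{z_j}\log p-f'/f)$, it follows that
\begin{equation}\label{eq:bdd}
|\Pi^*h|\le K+K\sum_j\Psi(r)/\Psi(|z_j|).
\end{equation}
By Theorem~\ref{thm:tangent}, $\Pi^*h=b+Sv_{B,a}\in\cL$.

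(a) By \eqref{eq:bdd}, $\Pi^*h(tz)/\psi(t)\to0$ almost everywhere. By Potter's bound, these functions are dominated by $Kr^{-1/2}$ on $\{r<2\}$. Theorem~\ref{thm:rigid} and dominated convergence give $B=0$. Steps 2 and 3 of the proof of Theorem~\ref{thm:tangent} now yield the claim.

(b) Here $\Pi^*h$ is bounded. By Theorem~\ref{thm:rigid}, $a^{(t)}-\mu_t\,\id$ is bounded in $L^2(-1,1)$ for suitable numbers $\mu_t$. So is $a_{j,t}=a^{(t)}-\mu_t\,\id+a_j^{(t)}$. We have
$$h(tz)=b_t(r)+\sum_ja_{j,t}'(z_j)-\frac{\psi(tr)}{r^2}\Bigl(z^\tp\Omega B\Omega z+\sum_j(\Omega z)_j\,a_{j,t}(z_j)\Bigr),$$
where $b_t(r)=b(tr)+\mu_t(d-\psi(tr))+\tr(B\Omega)$. By Lemma~\ref{lem:cone}, $b_t$ is bounded on compact subsets of $(0,1)$, uniformly in large $t$. Taking weak limits along a subsequence, we find that, as distributions on $\{0<r<1\}$,
$$h_\infty=b_\infty(r)+m_0(z)+\sum_j\bigl(a_{j,\infty}'(z_j)+m_j(z)\,a_{j,\infty}(z_j)\bigr),$$
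with smooth functions $m_0,\dots,m_d$, locally bounded $b_\infty$, and $a_{j,\infty}\in L^2(-1,1)$.

Let $\omega\in C_c^\infty(O)$. For $y$ near $0$, the gradient of $r(\cdot,y)$ does not vanish on the support of $\omega$, so $\int\omega(x)\,b_\infty(r(x,y))\dd x$ is smooth in $y$. Hence, near $y=0$,
$$\int\omega(x)\,h_\infty(x,y)\dd x=a_{d,\infty}'(y)\int\omega+k_1(y)\,a_{d,\infty}(y)+k_2(y)$$
with smooth $k_1$ and $k_2$. A choice with $\int\omega=1$ shows that $a_{d,\infty}$ is in $H^1$ near $0$, and hence continuous there. For every $\omega$ with $\int\omega=0$, the left-hand side therefore has no jump at $y=0$. This is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:kendall}}]
(i) Suppose $\varphi_{jl}\in\cT$, and assume without loss of generality that $l=d$. Since $\Sigma_{jl}$ is constant along the generator paths and the marginal paths, $\varphi_{jl}$ is orthogonal to their scores. If $\kappa=\infty$, Lemma~\ref{lem:bounded}(a) then gives $\varphi_{jl}=0$. This is false, because $\partial_j\partial_l\varphi_{jl}$ is a positive multiple of $c_{jl}$. If $\kappa<\infty$, then by \eqref{eq:phitau}, $\varphi_{jl}(tz)$ converges to a positive multiple of $\sgn(z_jz_d)-\tau_{jl}$. The jump across $z_d=0$ is a nonzero multiple of $\sgn z_j$, which contradicts Lemma~\ref{lem:bounded}(b).

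(ii) Rescale $Z$ to have unit variances, and let $\phi=z_jz_l-\frac12\Sigma_{jl}(z_j^2+z_l^2)$. The correlation scores and the scale scores $S(z_ke_k)\in\cT$ span the scores of the full centered Gaussian family, that is, all centered quadratic forms. So $\phi\in\cT$. Along a correlation or generator path, the mean of $\phi$ is $(\Sigma_{jl}(t)-\Sigma_{jl})\Var_t(Z_1)$, whose derivative at $0$ is that of $\Sigma_{jl}(t)$. For a marginal score, $\langle\phi,S(a(z_k)e_k)\rangle=-\E[a(Z_k)\,\partial_k\phi]=0$. Thus $\phi$ is a gradient in $\cT$, so $\phi=\varphi^*$. Its variance is $(1-\Sigma_{jl}^2)^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gain}}]
Suppose $\varphi_\xi\in\cT$.

First let $\kappa<\infty$. Then $g$ is regularly varying with index $-\kappa$. For fixed $s\in\R$ and $x\ne0$, dominated convergence gives
$$G(s\mid tx)\to G_\infty(x)=\int_{-\infty}^0r(x,y)^{-\kappa}\dd y\Big/\int_\R r(x,y)^{-\kappa}\dd y .$$
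By \eqref{eq:phixi},
$$\varphi_\xi(tx,ty)\to12\,G_\infty(x)\ind_{\{y<0\}}-6\,G_\infty(x)^2+6\cdot\ind_{\{y>0\}}-2(\xi+2).$$
The jump across $y=0$ is $6-12G_\infty(x)$, an odd function of $x$. It vanishes only if $r(x,\cdot)$ is symmetric about $0$, that is, if $\sum_{j<d}\Omega_{jd}x_j=0$. By assumption this linear form is nonzero. So the jump is not constant, contrary to Lemma~\ref{lem:bounded}(b).

Now let $d=2$ and $\rho=\Sigma_{12}\ne0$. All copulas in the model are exchangeable, so $\varphi_\xi(v,u)$ is a gradient of the same functional as $\varphi_\xi(u,v)$. It also lies in $\cT$, which is invariant under the exchange. Hence the two gradients coincide. Since $\partial_u\partial_v\varphi_\xi=-12\,\partial_1^2C$, this gives $\partial_1^2C=\partial_2^2C$. Therefore
$$C(u,v)=A_1(u-v)+A_2(u+v),$$
with $A_1$ smooth on $(-1,1)$ and $A_2$ smooth on $(0,2)$. Letting $v\to0$ shows that $A_1=-A_2$ on $(0,1)$. So $A_1''$ is bounded near $1$ and $A_2''$ is bounded near $0$, and $c$ is bounded on $(0,1)\times(0,\frac12)$. There is then an $x_0$ with $\PP(|Z_1|\le x_0\mid Z_2=y)\ge3/4$ for all $y<0$. This is impossible once $|\rho y|>x_0$, because the conditional law of $Z_1$ is symmetric about $\rho y$.
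\end{proof}

\end{document}
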